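# Every Strong Class of Inequalities for the Acyclic Subgraph Polytope Needs a Large Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans and Hall showed that the strongest facets of the acyclic subgraph polytope on $n$ vertices have strength $2-O(1/\sqrt n)$, while the classes of inequalities then known had strength little above $3/2$ at best. We prove that strength alone forces large linear programs. Take any valid inequality with nonnegative coefficients and strength at least $2-\varepsilon$. Every linear programming relaxation that implies all relabelings of this inequality has $\exp(\Omega(1/\varepsilon))$ inequalities, even if arbitrary additional variables are allowed. For $C\log n/\sqrt n\le\varepsilon\le 1/2$, with $C$ a large constant, the exponent is best possible up to a factor $O(\log^2(1/\varepsilon))$ and an additive $O(\log n)$. In particular, the relabelings of the Paley inequality on $p$ vertices require size $\exp(\Omega(\sqrt p/\log p))$. We also determine the order of the best bound that a fixed relaxation of size $N$ gives for a random tournament, for $n^3\le N\le 2^n$.

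## 1 Introduction

Let $V$ be a set of $n$ vertices. The *acyclic subgraph polytope* $P_{AC}$ is the convex hull of the incidence vectors of the arc sets on $V$ that contain no directed cycle. Its study goes back to Grötschel, Jünger and Reinelt [GJR85, Ju85], and many families of facets have been found since (see, e.g., [Fi06, DFJ08]). Following [Go95], Goemans and Hall [GH96] compared valid inequalities by how deeply they cut into
$$P=\{x\ge 0: x_{ij}+x_{ji}\le 1\text{ for all } i\ne j\}.$$
The *strength* of a valid inequality $ax\le b$, where $a\ge0$ and $a\ne 0$, is
$$\frac{\max\{ax:x\in P\}}{b}=\frac{\sum_{i<j}\max(a_{ij},a_{ji})}{b}.\tag{1}$$
It is never more than 2, and some facets have strength $2-O(1/\sqrt n)$. Yet the previously known classes that Goemans and Hall examined have strength at most $55/36$. This led them to the Paley inequalities, whose strength on $p$ vertices is $2-O(\log p/\sqrt p)$ by a theorem of Alon and Spencer [AS92].

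The reason to look for strong inequalities is to build better relaxations. An inequality is used together with its *class*, the set of all inequalities obtained from it by relabeling the vertices. A class is usually exponentially large, but additional variables can sometimes express exponentially many inequalities compactly. We therefore ask how strong a class can be if it is implied by a linear program with $N$ inequalities.

We answer this question up to a factor $(\log\log N)^2$. Let $s(n,N)$ be the supremum of the strengths of such classes. For large $n$ and $n^3\le N\le 2^{\sqrt n}$, we show that
$$\frac{c}{\log N}\ \le\ 2-s(n,N)\ \le\ \frac{C(\log\log N)^2}{\log N}.\tag{2}$$
The left inequality is our main result, and it holds for all $n\ge4$ and $N\ge2$. It assumes nothing about the support of the inequality or the size of its coefficients, and the linear program need not be symmetric. It thus applies to every strong facet, whether or not anyone can write that facet down. Table 1 lists some consequences.

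| Inequalities to be implied, with all relabelings | Logarithm of the least size |
|---|---|
| any one inequality of strength $\ge 2-\varepsilon$ | $\Omega(1/\varepsilon)$ |
| a Hadamard inequality of strength $\ge2-\varepsilon$, for $C\log n/\sqrt n\le\varepsilon\le 1/2$ | $O(\varepsilon^{-1}\log^2(1/\varepsilon)+\log n)$ |
| the Paley inequality, $n=p$ | $\Omega(\sqrt n/\log n)$ |
| any one facet of strength $2-O(1/\sqrt n)$ | $\Omega(\sqrt n)$ |
| all facets of strength $\ge 2-C/\sqrt n$, for large $C$ | $\Theta(n)$ |

**Table 1.** Size of linear programs implying strong inequalities for $P_{AC}$.

Earlier lower bounds mostly assert that *some* objective function is hard. Examples for acyclic subgraphs are the integrality gaps of Newman and Vempala [NV01] and of Charikar, Makarychev and Makarychev [CMM09]. The bounds for general extended formulations in [FMPTW15, BFPS15, BM13] use specially chosen inequalities, and Aurora and Tiwary [AT20] treat particular facet classes of the quadratic assignment polytope. The lifting theorems of [CLRS16, KMR17] embed a given instance in a larger set of variables, so they do not cover an inequality whose support is all of $V$. See [KL26, Ex26] for recent exponential bounds for hard families of instances.

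Two results are closer to ours. O'Donnell and Schramm [OS18], using [CMM09], show that $R$ rounds of the Sherali–Adams hierarchy cannot certify a bound below $1/2+\Omega(1/R)$ for *any* instance of maximum cut. Theorem 7 below is a counterpart for arbitrary linear programs. Fawzi [Fa18] shows by hypercontractivity that polyhedral approximations of the $m\times m$ elliptope need size $\exp(\Omega(\sqrt m))$ to achieve a constant factor, and size $\exp(\Omega(m^{1/3}))$ to do so on average; see also Song and Parrilo [SP21]. We need the optimal exponent in an average-case bound of this kind, and we obtain it by a different method.

The proof has three steps. We first show that a relaxation of the cut polytope of size $N$ contains most sign vectors, scaled by $c/\sqrt{\log N}$. We then apply this fact both to the relaxation and to a polar of it, which turns a statement about most directions into one about all directions. Finally, we find a copy of the resulting problem inside any class of inequalities for $P_{AC}$.

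Section 2 collects what we need about extended formulations. Section 3 contains the analytic part of the proof, and Section 4 applies it to the cut polytope. The main theorem is proved in Section 5. In Section 6 we construct inequalities that nearly match it, and in Section 7 we consider random tournaments. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 2 Extended Formulations

A polyhedron has *size at most $N$* if it is a projection of the solution set of a linear system with at most $N$ inequalities and any number of variables and equations. The least such $N$ is also called its extension complexity. Preimages under affine maps do not increase size. A *relaxation* of a polytope is any polyhedron containing it.

The first part of the following lemma is due to Yannakakis [Ya91], and the second to Martin [Ma91].

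**Lemma 1.** *Let $K$ be a nonempty polyhedron of size at most $N$.*

(a) *There are nonnegative functions $u_0,\dots,u_N$ on $K$ such that the slack $\beta-\langle M,X\rangle$ of every inequality $\langle M,X\rangle\le\beta$ valid for $K$ is a nonnegative combination of them.*

(b) *For each $\beta$, the set $\{M:\langle M,X\rangle\le\beta\text{ for all }X\in K\}$ is a polyhedron of size at most $N+1$.*

*Proof.* Introducing slack variables and eliminating the other additional variables, we can write $K=\{X: EX+Fw=g\text{ for some }w\in\mathbb R^N_+\}$. By duality, $\langle M,X\rangle\le\beta$ is valid if and only if some $\lambda$ satisfies $E^T\lambda=M$, $F^T\lambda\ge0$ and $g^T\lambda\le\beta$. This proves (b). For such a $\lambda$, the slack equals $(\beta-g^T\lambda)+(F^T\lambda)^Tw$. To obtain (a), fix one lift $w(X)$ of each $X\in K$, and put $u_0=1$ and $u_r=w_r(X)$. ∎

It is convenient to describe orderings by skew-symmetric matrices. A linear ordering $\pi$ of $V$ has the matrix $y^\pi$, with $y^\pi_{ij}=1=-y^\pi_{ji}$ when $i$ precedes $j$. For skew-symmetric $A$ and $y$ we write
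$$\langle A,y\rangle=\sum_{i<j}A_{ij}y_{ij},\qquad \|A\|_1=\sum_{i<j}|A_{ij}|.$$
Let $x(y)$ be the point with coordinates $(1+y_{ij})/2$. For a relaxation $Q$ of $P_{AC}$, put
$$Y(Q)=\{y: x(y)\in Q\}.$$
This polyhedron contains every $y^\pi$, and its size is at most that of $Q$.

**Lemma 2.** *Let $V_0,V_1,V_2,V_3$ be disjoint subsets of $V$, indexed modulo 4. Let $y_{ij}=1/2=-y_{ji}$ whenever $i\in V_r$ and $j\in V_{r+1}$ for some $r$, and let all other entries be zero. Then $y\in Y(Q)$ for every relaxation $Q$ of $P_{AC}$.*

*Proof.* Choose $r$ uniformly and list the blocks as $V_r,V_{r+1},V_{r+2},V_{r+3}$. Put the remaining vertices in a fifth block, first or last with equal probability, and order each block uniformly at random. A vertex of one of the four blocks precedes a vertex of the cyclically next block with probability $3/4$. Every other pair appears in each order with probability $1/2$. Hence $y=\mathbb E\,y^\pi$. ∎

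## 3 Almost Positive Functionals

In this section we construct a random linear functional on the functions on $\{-1,1\}^m$. It has large second moments, yet it is almost nonnegative on any nonnegative function fixed in advance. Pseudo-calibration plays a similar role in the work of Brown-Cohen and Raghavendra [BR19]. Our functional can be viewed as a truncated expectation over the signs of a Gaussian vector whose "covariance matrix" need not be positive semidefinite; compare the local Gaussian distributions of [CMM09].

### 3.1 Analytic Preliminaries

We use standard facts about Hermite expansions and hypercontractivity, which can be found in [OD14], and Itô's formula [RY99].

Let $g$ be a standard Gaussian vector in $\mathbb R^m$, and let $\gamma_v$ be the density of $\sqrt v\,g$. We write $t_-=\max(-t,0)$ and $t_-^2=(t_-)^2$. The index $e$ ranges over the pairs $\{i,j\}$ with $1\le i<j\le m$, and $\partial_e=\partial_i\partial_j$.

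For a real polynomial $q$ on $\mathbb R^m$ and $\tau\ge0$, let $H_\tau q=\exp(-\tau\Delta/2)q$. The exponential series is finite. The operators $H_\tau$ commute with derivatives and translations, and $H_\tau H_{\tau'}=H_{\tau+\tau'}$. In terms of the monic Hermite polynomials,
$$H_\tau\prod_i x_i^{k_i}=\prod_i\tau^{k_i/2}\mathrm{He}_{k_i}(x_i/\sqrt\tau).\tag{3}$$
Rodrigues' formula gives
$$q(-\partial)\gamma_v(x)=\gamma_v(x)\,(H_{1/v}q)(x/v).\tag{4}$$

For $\kappa>0$, define
$$\psi_q(\tau)=\mathbb E\big[(H_\tau q)(\sqrt\tau g)_-^2\big],\qquad \Psi_\kappa(q)=\int_0^\infty\kappa e^{-\kappa\tau}\psi_q(\tau)\,d\tau.$$
If $W$ is a standard Brownian motion, then $(H_\tau q)(W_\tau)$ is a martingale starting at $q(0)$. Thus $\psi_q$ is nondecreasing, and
$$q(0)_-^2\le\Psi_\kappa(q),\qquad \psi_q(\tau)\le e^{\kappa\tau}\Psi_\kappa(q).\tag{5}$$

### 3.2 Second Derivatives

The next lemma bounds coefficients using only one-sided information, somewhat as the Borel–Carathéodory inequality does. Its constant depends on neither the dimension nor the degree.

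**Lemma 3.** *There is an absolute constant $C_0$ such that, for every polynomial $q$ with $q(0)\le0$ and every $\kappa>0$,*
$$\sum_e\big(\partial_eq(0)\big)^2\le C_0\,\kappa^2\,\Psi_\kappa(q).$$

*Proof.* Replacing $q(x)$ by $q(x/\sqrt\kappa)$, we may assume that $\kappa=1$. Put $\delta=\Psi_1(q)^{1/2}$. Fix reals $c_e$ with $\sum c_e^2=1$. It suffices to show that $\sum c_e\partial_eq(0)\le C\delta$.

*A test function.* Let
$$F(x)=\sum_{i<j}c_{ij}x_ix_j,\qquad G=|\nabla F|^2,\qquad Z=\sqrt{F^2+G^2}.$$
The Hessian of $F$ has trace zero and squared Frobenius norm 2. Therefore $\Delta F=0$, $\Delta G=4$ and $|\nabla G|^2\le8G$. Where $Z>0$, we have $|\nabla Z|^2\le G+|\nabla G|^2$ by Cauchy–Schwarz, and
$$Z\Delta Z+|\nabla Z|^2=\tfrac12\Delta(Z^2)=5G+|\nabla G|^2.$$
It follows that
$$|\nabla Z|^2\le9Z,\qquad 0\le\Delta Z\le13.\tag{6}$$

The variables $F(g)$ and $G(g)$ are quadratic polynomials whose $L^2$ norms are bounded by absolute constants. By hypercontractivity, $\mathbb E\exp(cZ(g))\le2$. Since $Z(\sqrt v g)=vZ(g)$, there is an absolute constant $R\ge1$ such that
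$$\int Z^4\,\mathbf 1_{Z\ge R}\,\gamma_v\,dx\le e^{-1/v}\qquad(0<v\le1).\tag{7}$$

*A signed heat flow.* Let $\nu_v$ be the signed measure with density (4), and let $\nu_v^\pm$ be its positive and negative parts. Its total mass is $q(0)$. Its density solves the heat equation, so
$$\frac{d}{dv}\nu_v(h)=\tfrac12\nu_v(\Delta h)\tag{8}$$
for every $C^2$ function $h$ whose derivatives of order at most two grow at most polynomially. By (4), (5) and Cauchy–Schwarz, every $h\ge0$ satisfies
$$\nu_v^-(h)\le\delta\, e^{1/(2v)}\|h\|_{L^2(\gamma_v)}.$$
Together with (7), this gives
$$\nu_v^-\big(Z^2\mathbf 1_{Z\ge R}\big)\le\delta\qquad(0<v\le1).\tag{9}$$
Since $q(0)\le0$, it also gives
$$\nu_1^+(1)\le\nu_1^-(1)\le2\delta,\qquad \nu_1^-(|F|)\le2\delta.\tag{10}$$

The polynomial $q(\partial)F$ is harmonic. Integration by parts and the mean value property therefore yield
$$\sum_ec_e\partial_eq(0)=(q(\partial)F)(0)=\nu_1(F)\le I+2\delta,\qquad\text{where } I=\nu_1^+(Z).$$
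It remains to prove that $I\le C\delta$.

*The first moment at earlier times.* Choose a $C^2$ function $\omega$ that vanishes on $(-\infty,R]$, has $0\le\omega''\le2$, and has derivative 1 on $[R+1,\infty)$. Then $z-R-1\le\omega(z)\le\max(z-R,0)$. By (6),
$$0\le\Delta\big(\omega(Z)\big)\le31Z^2\mathbf 1_{Z\ge R}.$$
By (8) and (9), the derivative of $\nu_v(\omega(Z))$ is at least $-16\delta$ on $(0,1]$. Integrating from $v$ to 1 and using (9) again, we get
$$\nu_v^+(\omega(Z))\le I+17\delta\qquad(0<v\le1).\tag{11}$$

*The second moment at time one.* Let $\chi(z)=\omega(z-2)^2$. This function vanishes for $z\le R+2$. For $z\ge R+2$ we have $0\le\chi'(z)\le2z$, $0\le\chi''(z)\le6$ and $z\le(R+2)\omega(z)$. Hence (6) gives
$$0\le\Delta\big(\chi(Z)\big)\le80(R+2)\,\omega(Z).$$
By (4), (7) and Cauchy–Schwarz, $|\nu_v(\chi(Z))|$ is at most $e^{-1/(2v)}$ times a polynomial in $1/v$, so it tends to 0 with $v$. Integrating (8) from 0 to 1 and using (11), we obtain
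$$\nu_1(\chi(Z))\le40(R+2)(I+17\delta).$$
Now $Z^2\le2\chi(Z)+2(R+3)^2$, so (9) and (10) give $\nu_1^+(Z^2)\le C(I+\delta)$. Finally,
$$I^2\le\nu_1^+(1)\,\nu_1^+(Z^2)\le C\delta(I+\delta),$$
and therefore $I\le C\delta$. ∎

### 3.3 The Construction

Let $\theta_e(s)$ be independent standard Brownian motions, one for each pair. For a polynomial $p$, define
$$p_s=\exp\Big(\sum_e\theta_e(s)\partial_e-\frac s2\sum_e\partial_e^2\Big)p.$$
The $\partial_e$ are commuting nilpotent operators on the polynomials of degree at most $\deg p$. Hence $dp_s=\sum_e\partial_ep_s\,d\theta_e$.

**Lemma 4.** *For all $\kappa>0$ and $s\ge0$, we have $\mathbb E\,\Psi_\kappa(p_s)\le\exp(8C_0\kappa^2s)\,\Psi_\kappa(p)$.*

*Proof.* Fix $\tau$ and $x$, and put $q_s(\cdot)=(H_\tau p_s)(x+\cdot)$. We apply Itô's formula to the martingale $q_s(0)$ and the function $t\mapsto t_-^2$, whose derivative is Lipschitz. This gives
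$$\mathbb E\,q_s(0)_-^2=q_0(0)_-^2+\int_0^s\mathbb E\Big[\mathbf 1_{q_r(0)<0}\sum_e(\partial_eq_r(0))^2\Big]dr.$$
By Lemma 3, the integrand is at most $4C_0\kappa^2\,\mathbb E\,\Psi_{2\kappa}(q_r)$.

Now average over $\tau$, exponentially distributed with rate $\kappa$, and over $x=\sqrt\tau g$. The left side becomes $\mathbb E\Psi_\kappa(p_s)$. The average of $\Psi_{2\kappa}(q_r)$ is the mean of $\psi_{p_r}(\tau+\tau')$, where $\tau'$ is an independent exponential variable with rate $2\kappa$. The density of $\tau+\tau'$ at $t$ is $2\kappa(e^{-\kappa t}-e^{-2\kappa t})\le2\kappa e^{-\kappa t}$, so this mean is at most $2\Psi_\kappa(p_r)$. Thus
$$\mathbb E\Psi_\kappa(p_s)\le\Psi_\kappa(p)+8C_0\kappa^2\int_0^s\mathbb E\Psi_\kappa(p_r)\,dr.$$
The integrand is locally bounded, because the coefficients of $p_r$ are polynomials in $r$ and the $\theta_e(r)$. Gronwall's inequality completes the proof. ∎

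Norms of functions on $\{-1,1\}^m$ refer to the uniform probability measure.

**Theorem 5.** *For all integers $m,D\ge2$, there are a number $\rho_D\ge c/\sqrt D$ and linear functionals $\Lambda_\eta$ on the functions $\{-1,1\}^m\to\mathbb R$, indexed by $\eta\in\{-1,1\}^{\binom m2}$, with the following properties.*

(a) *$\Lambda_\eta(1)=1$, and $\Lambda_\eta(z_iz_j)=\rho_D\,\eta_{ij}$ for all $i<j$.*

(b) *For every $u\ge0$ and uniformly random $\eta$, we have $\mathbb E\,(\Lambda_\eta u)_-^2\le e^{-D}\|u\|_2^2$.*

*Proof.* Expand $u(\operatorname{sign}g_1,\dots,\operatorname{sign}g_m)=\sum_{j\ge0}u^{(j)}(g)$ by Hermite degree. Let $p$ be the polynomial with $H_1p=\sum_{j\le D}u^{(j)}$. It depends linearly on $u$. Put $\kappa=e^2D$ and $s=c_0/D$, where $c_0=\min(1/15,\,1/(8e^4C_0))$, and define
$$\Lambda_\eta u=\mathbb E\big[\,p_s(0)\ \big|\ \operatorname{sign}\theta_e(s)=\eta_e\text{ for all }e\,\big].$$

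We first prove (b). By (3),
$$(H_\tau p)(\sqrt\tau g)=\sum_{j\le D}\tau^{j/2}u^{(j)}(g).$$
For $\tau\le1$, the same sum over all $j$ is nonnegative, since the Ornstein–Uhlenbeck operator preserves nonnegativity. The omitted terms have squared norm at most $\tau^D\|u\|_2^2$. For $\tau\ge1$, the displayed sum itself has squared norm at most $\tau^D\|u\|_2^2$. In both cases $\psi_p(\tau)\le\tau^D\|u\|_2^2$, and so
$$\Psi_\kappa(p)\le D!\,\kappa^{-D}\|u\|_2^2\le e^{-2D}\|u\|_2^2.$$
Since $8C_0\kappa^2s\le D$, Lemma 4 and (5) give $\mathbb E\,p_s(0)_-^2\le e^{-D}\|u\|_2^2$. Jensen's inequality yields (b).

Clearly $\Lambda_\eta(1)=1$. Now let $u=z_iz_j$ and $\theta=\theta_{ij}(s)$. Write $\operatorname{sign}=\sum_ka_k\mathrm{He}_k/\sqrt{k!}$. Then $\sum a_k^2=1$, $a_1^2=2/\pi$, and $a_k=0$ for even $k$. We have
$$p=\sum_{k+l\le D}\frac{a_ka_l}{\sqrt{k!\,l!}}\,x_i^kx_j^l.$$
Every $\partial_e$ with $e\ne\{i,j\}$ annihilates $p$. By the generating function of the Hermite polynomials,
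$$p_s(0)=\sum_{2k\le D}a_k^2\,s^{k/2}\,\mathrm{He}_k(\theta/\sqrt s).$$
This is an odd function of $\theta$ alone. Hence $\Lambda_\eta(z_iz_j)=\rho_D\eta_{ij}$, where $\rho_D=\mathbb E[p_s(0)\operatorname{sign}\theta]$ is the same for all pairs. The term $k=1$ contributes $(2/\pi)^{3/2}\sqrt s$ to $\rho_D$. For $3\le k\le D/2$ we have $k!\,s^k\le6s^3$, so the other terms have total $L^2$ norm at most $\sqrt6\,s^{3/2}$. As $s\le1/15$, we conclude that $\rho_D\ge\sqrt s/3$. ∎

## 4 Relaxations of the Cut Polytope

For $z\in\{-1,1\}^m$, let $X^z=(z_iz_j)_{i<j}$. The convex hull of these points is the cut polytope $\mathrm{CUT}_m$, written in sign coordinates. It contains the origin.

**Theorem 6.** *There is an absolute constant $c_1>0$ with the following property. Let $K$ be a relaxation of $\mathrm{CUT}_m$ of size at most $N$, where $N\ge2$. If $0\le\rho\le c_1/\sqrt{\log N}$ and $\eta$ is a uniformly random sign vector, then $\Pr[\rho\eta\notin K]\le N^{-2}$.*

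*Proof.* Apply Theorem 5 with $D=\lceil16\log N\rceil$. By convexity, it suffices to treat $\rho=\rho_D/2$. Restrict the functions of Lemma 1(a) to the points $X^z$, discard those that vanish identically, and scale the others so that $\|u_r\|_2=1$. These functions do not depend on $\eta$.

Suppose that $\rho\eta\notin K$. Then $\rho\eta$ violates some inequality $\langle M,X\rangle\le\beta$ valid for $K$. The function $z\mapsto\langle M,X^z\rangle$ is nonzero and has mean zero, so $\beta>0$, and we may take $\beta=1$. The slack $f(z)=1-\langle M,X^z\rangle$ is nonnegative, has mean 1, and satisfies
$$\Lambda_\eta f=1-2\langle M,\rho\eta\rangle<-1.$$

Since $f$ has degree two, hypercontractivity gives $\|f\|_4\le3\|f\|_2$. Together with $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, this gives $\|f\|_2\le9$. Write $f=\sum\lambda_ru_r$ with $\lambda_r\ge0$. As $0\le\lambda_ru_r\le f$, we have $\lambda_r\le9$. Therefore
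$$\sum_r(\Lambda_\eta u_r)_->1/9.$$
By Theorem 5(b) and Markov's inequality, this event has probability at most $9(N+1)e^{-D/2}\le N^{-2}$. ∎

We now pass from most directions to all directions. Let $\circ$ denote the coordinatewise product. The *switchings* of $\langle M,X\rangle\le\beta$ are the inequalities $\langle M\circ X^z,X\rangle\le\beta$, for $z\in\{-1,1\}^m$.

**Theorem 7.** *If all switchings of $\langle M,X\rangle\le\beta$ are valid for a relaxation $K$ of $\mathrm{CUT}_m$ of size at most $N$, where $N\ge2$, then $\sum_e|M_e|\le C\beta\log N$.*

*Proof.* Let
$$K'=\{X':\langle M\circ X',X\rangle\le\beta\text{ for all }X\in K\}.$$
By Lemma 1(b), $K'$ is a polyhedron of size at most $N+1$. By assumption it contains every $X^z$, so it too is a relaxation of $\mathrm{CUT}_m$.

Put $\rho=c_1/\sqrt{\log(N+1)}$, and choose a sign vector $\sigma$ with $M_e\sigma_e=|M_e|$ for all $e$. If $\eta$ is uniform, then so is $\eta\circ\sigma$. By Theorem 6, some $\eta$ satisfies both $\rho\eta\in K$ and $\rho\,\eta\circ\sigma\in K'$. For this $\eta$,
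$$\beta\ge\rho^2\langle M\circ\eta\circ\sigma,\eta\rangle=\rho^2\sum_e|M_e|.\qquad∎$$

## 5 Strength of Small Relaxations

We can now prove the main result.

**Theorem 8.** *Let $n\ge4$ and $N\ge2$, and let $Q$ be a relaxation of $P_{AC}$ of size at most $N$.*

(a) *If $A$ is skew-symmetric and all relabelings of $\langle A,y\rangle\le\beta$ are valid for $Y(Q)$, then $\|A\|_1\le C\beta\log N$.*

(b) *If $a\ge0$, $a\ne0$, and all relabelings of $ax\le b$ are valid for $Q$, then the strength of $ax\le b$ is at most $2-c/\log N$.*

*Proof.* We start with (a). Let $q=\lfloor n/4\rfloor$, and choose $4q$ distinct vertices $u_r^+,u_r^-,v_t^+,v_t^-$, for $1\le r,t\le q$. Index the $2q$ signs of $\mathrm{CUT}_{2q}$ by $1,\dots,q$ and $1',\dots,q'$. Define a linear map $\Phi$ into the skew-symmetric matrices by
$$\Phi(X)_{u_r^\sigma v_t^\tau}=\tfrac12\,\sigma\tau X_{rt'}\qquad(\sigma,\tau\in\{+,-\}),$$
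with zero on all pairs not of this form. Then $\Phi(X^z)$ is the matrix of Lemma 2 for
$$V_0=\{u_r^{z_r}\},\quad V_1=\{v_t^{z_{t'}}\},\quad V_2=\{u_r^{-z_r}\},\quad V_3=\{v_t^{-z_{t'}}\}.$$
Hence $K=\Phi^{-1}(Y(Q))$ is a relaxation of $\mathrm{CUT}_{2q}$ of size at most $N$. Moreover,
$$\langle A,\Phi(X)\rangle=\tfrac12\sum_{r,t}M_{rt}X_{rt'},\qquad\text{where } M_{rt}=\sum_{\sigma,\tau}\sigma\tau A_{u_r^\sigma v_t^\tau}.$$
Exchanging the labels $u_r^+$ and $u_r^-$ negates row $r$ of $M$, and exchanging $v_t^+$ and $v_t^-$ negates column $t$. So all switchings of $\sum M_{rt}X_{rt'}\le2\beta$ are valid for $K$. Theorem 7 gives $\sum|M_{rt}|\le C\beta\log N$.

This holds for every choice of the $4q$ vertices. Averaging over the choices, we get
$$q^2\,\mathbb E\,|A_{ik}-A_{jk}-A_{il}+A_{jl}|\le C\beta\log N,\tag{12}$$
where $i,j,k,l$ are uniformly random distinct vertices. Put $d_i=\sum_jA_{ij}$. For fixed $i$ and $k$, the mean of $A_{ik}-A_{jk}-A_{il}+A_{jl}$ over $j$ and $l$ is
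$$\frac{nA_{ik}-d_i+d_k}{n-2}.$$
Thus $|A_{ik}|$ is at most $(|d_i|+|d_k|)/n$ plus the conditional mean of the absolute value in (12). Summing over all pairs, and using $\binom n2\le32q^2$, we obtain
$$\|A\|_1\le C\beta\log N+\sum_i|d_i|.$$

To bound the last sum, place the vertices with $d_i>0$ before all others, and order both groups uniformly at random. The expected value of $\langle A,y^\pi\rangle$ is $\sum_{d_i>0}d_i=\frac12\sum|d_i|$. Hence $\sum|d_i|\le2\beta$, which proves (a).

For (b), let $A_{ij}=a_{ij}-a_{ji}$. Since $a\,x(y)=\frac12\sum_{i\ne j}a_{ij}+\frac12\langle A,y\rangle$, part (a) applies with $\beta=2b-\sum_{i\ne j}a_{ij}$. Let $\gamma=c/\log N$, with $c$ small enough that $\gamma\le1$ and $\beta\ge\gamma\|A\|_1$. Then
$$2b\ge\sum_{i<j}\big(a_{ij}+a_{ji}+\gamma|a_{ij}-a_{ji}|\big)\ge(1+\gamma)\sum_{i<j}\max(a_{ij},a_{ji}).$$
By (1), the strength is at most $2/(1+\gamma)\le2-\gamma$. ∎

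The hypothesis on relabelings cannot be dropped, since any single inequality can be added to $P$ at unit cost. It holds automatically when the set $Q$ is invariant under relabeling, whether or not its extended formulation is. For a down-monotone relaxation $Q\subseteq P$, the strength $t(P,Q)$ of [GH96] is the supremum of the strengths of the inequalities valid for $Q$.

**Corollary 9.** *In the setting of Theorem 8, suppose that $Q$ is invariant under relabeling. Then $Q$ contains every point with $x_{ij}+x_{ji}=1$ and $|x_{ij}-\frac12|\le c/\log N$ for all $i\ne j$. If $Q\subseteq P$ is down-monotone, then $t(P,Q)\le2-c/\log N$.*

*Proof.* By Theorem 8(a), no inequality valid for $Y(Q)$ is violated by a matrix whose entries have absolute value at most $1/(C\log N)$. The second statement follows from Theorem 8(b). ∎

For a prime $p\equiv3\pmod4$, the Paley tournament has the arc $(i,j)$ when $j-i$ is a nonzero square modulo $p$. Its inequality bounds the sum of the variables on these arcs by the size of a largest acyclic subgraph. That size is $\frac12\binom p2+O(p^{3/2}\log p)$ [AS92]. Theorem 8(b) therefore gives the following.

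**Corollary 10.** *A relaxation of $P_{AC}$ on $p$ vertices that satisfies all relabelings of the Paley inequality has size $\exp(\Omega(\sqrt p/\log p))$. A relaxation on $n$ vertices that satisfies all relabelings of any one inequality of strength $2-O(1/\sqrt n)$ has size $\exp(\Omega(\sqrt n))$.*

## 6 Hadamard Inequalities

We next show that Theorem 8 is nearly sharp. The inequalities of this section are valid, but we do not claim that they define facets.

### 6.1 Local Orderings

An *$r$-local family* on a vertex set $S$ assigns to each $U\subseteq S$ with $|U|\le r$ a probability distribution on the orderings of $U$, consistently under restriction. It defines a skew-symmetric matrix by $y_{ij}=2\Pr[i\text{ precedes }j]-1$. Let $L_r(S)$ be the set of points $x$ that satisfy $0\le x\le x(y)$ on the arcs within $S$, for some such family. This is a relaxation of Sherali–Adams type [SA90, CMM09], and its size is $|S|^{O(r)}$.

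We use the dyadic decomposition that underlies the bound of Alon and Spencer. Let $k=2^h$ with $h\ge1$. For $\ell\in\{0,\dots,k-1\}$, define vectors $\phi(\ell)$ and $\phi'(\ell)$ with two coordinates for each dyadic interval $J$ of length at least two. If $J^-$ and $J^+$ are the lower and upper halves of $J$, these coordinates are
$$(\mathbf 1_{\ell\in J^-},\,-\mathbf 1_{\ell\in J^+})\ \text{ in }\phi(\ell),\qquad(\mathbf 1_{\ell\in J^+},\,\mathbf 1_{\ell\in J^-})\ \text{ in }\phi'(\ell).$$
Then
$$\langle\phi(\ell),\phi'(\ell')\rangle=\operatorname{sign}(\ell'-\ell),\qquad|\phi(\ell)|^2=|\phi'(\ell)|^2=h,\tag{13}$$
where $\operatorname{sign}0=0$.

Let $W$ and $W'$ be disjoint copies of $\mathbb F_2^h\times\mathbb F_2^h$, and let $w=2k^2$ be the total number of vertices. For $i=(a,b)\in W$ and $j=(a',b')\in W'$, put
$$B_{ij}=(-1)^{a\cdot b'+b\cdot a'}.$$
This is a Hadamard matrix. Let $D_k$ be the digraph with the arc $(i,j)$ if $B_{ij}=1$, and the arc $(j,i)$ otherwise. It has $k^4$ arcs.

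**Lemma 11.** *Every $3k$-local family on $W\cup W'$ satisfies $\sum_{i\in W,\,j\in W'}B_{ij}y_{ij}\le(h+6)k^3$.*

*Proof.* Fix a set $\Pi$ of $k-1$ vertices. Let $\ell_i$ be the number of vertices of $\Pi$ that strictly precede $i$. For $a,a'\in\mathbb F_2^h$, put
$$\xi_{aa'}=\sum_b(-1)^{b\cdot a'}\phi(\ell_{(a,b)}),\qquad\xi'_{aa'}=\sum_{b'}(-1)^{a\cdot b'}\phi'(\ell_{(a',b')}),$$
where the first sum is over vertices of $W$ and the second over vertices of $W'$. Together these two vectors depend on the order of fewer than $3k$ vertices, so they have a joint distribution. By consistency and (13),
$$\sum_{i,j}B_{ij}\,\mathbb E\operatorname{sign}(\ell_j-\ell_i)=\sum_{a,a'}\mathbb E\langle\xi_{aa'},\xi'_{aa'}\rangle\le\frac12\sum_{a,a'}\big(\mathbb E|\xi_{aa'}|^2+\mathbb E|\xi'_{aa'}|^2\big)=hk^3.$$
In the last step the cross terms cancel, by orthogonality of characters.

If $\ell_i<\ell_j$, then $i$ precedes $j$. Hence $y_{ij}$ differs from $\mathbb E\operatorname{sign}(\ell_j-\ell_i)$ by at most $\Pr[\ell_i=\ell_j]$.

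Now choose $\Pi$ and a pair $\{i,j\}\subseteq W\cup W'$ uniformly and independently. The pair meets $\Pi$ with probability at most $1/k$. Otherwise, given the $(k+1)$-set $U=\Pi\cup\{i,j\}$, the pair is uniform in $U$. In that case $\ell_i=\ell_j$ exactly when $i$ and $j$ are consecutive in the ordering of $U$, which has probability $2/(k+1)$. The total error, averaged over $\Pi$, is therefore at most $\binom w2\cdot3/k\le6k^3$. ∎

### 6.2 Blow-ups

For $n\ge w$, replace every vertex of $D_k$ by a *group* of $\lfloor n/w\rfloor$ copies, and add isolated vertices to reach $n$ vertices. Let $D_{k,n}$ be the resulting arc set. Then $|D_{k,n}|\ge n^2/16$. We call
$$\sum_{(i,j)\in D_{k,n}}x_{ij}\le\Big(\frac12+\frac{4(h+14)}k\Big)|D_{k,n}|\tag{14}$$
a *Hadamard inequality*. Its strength is $2-O(\log k/k)$.

**Theorem 12.** *For $k=2^h\ge2$ and $n\ge2k^2$, some relaxation of $P_{AC}$ of size $n^2k^{O(k)}$ satisfies all relabelings of (14).*

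*Proof.* Let $A$ be the skew-symmetric sign matrix of any relabeling of $D_{k,n}$. If $x\le x(y)$, then the corresponding inequality follows from
$$\langle A,y\rangle\le\frac{8(h+14)}k\|A\|_1.\tag{15}$$

Put $s=w^2k^2$. If $n\le s$, we use $L_{3k}(V)$, which has size $k^{O(k)}$. Averaging Lemma 11 over all ways of choosing one vertex from each group gives (15).

Suppose that $n>s$. By Carathéodory's theorem, there is a distribution on at most $n^2$ subsets $S\subseteq V$ of size $s$ under which each pair of vertices lies in $S$ with probability $s(s-1)/(n(n-1))$. This distribution does not depend on the relabeling. Our relaxation consists of the points with $0\le x\le x(y)$ for some skew-symmetric $y$ whose restriction to each of these sets comes from a $3k$-local family. Its size is $n^2k^{O(k)}$.

Let $n_1,\dots,n_w$ be the numbers of vertices of $S$ in the groups, and let $n_*$ be their minimum. Keep $n_*$ vertices of $S$ from each group, and discard the other $\sum_r(n_r-n_*)$. By averaging Lemma 11, the pairs of kept vertices contribute at most $n_*^2(h+6)k^3\le s^2(h+6)/(4k)$ to $\langle A,y\rangle$. The pairs within $S$ at any one discarded vertex contribute at most $s$.

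The first two moments of each $n_r$ are the same as for a uniformly random $s$-set. In particular, the $n_r$ have a common mean $\mu$, and $\sum_r\operatorname{Var}n_r\le w\mu\le s$. The expected number of discarded vertices is thus at most
$$2w\,\mathbb E\max_r|n_r-\mu|\le2w\sqrt s=2s/k.$$
Averaging over $S$, we obtain
$$\frac{s(s-1)}{n(n-1)}\langle A,y\rangle\le\frac{s^2(h+14)}{4k}.$$
Hence $\langle A,y\rangle\le n^2(h+14)/(2k)$, which implies (15). ∎

**Corollary 13.** *The bounds (2) hold for all sufficiently large $n$ and all $n^3\le N\le2^{\sqrt n}$.*

*Proof.* The left inequality is Theorem 8(b). For the right one, let $k$ be the largest power of two below $c\log N/\log\log N$. For small enough $c$, we have $2k^2\le n$, and the size in Theorem 12 is at most $N$. ∎

Theorem 8 does not extend to semidefinite programs. Let $h=\lceil\log_2n\rceil$. Require that $0\le x\le x(y)$, where $y$ is skew-symmetric and $y_{ij}=\langle\phi_i,\phi'_j\rangle$ for some vectors of squared length at most $h$. By (13), every point of $P_{AC}$ is feasible, and a single semidefinite constraint of order $2n$ suffices. The sign matrix $A$ of a Paley tournament has operator norm $\sqrt p$, so $\langle A,y\rangle\le hp^{3/2}/2$ holds for all its relabelings. This is the argument of [AS92] in semidefinite form. A semidefinite program of polynomial size thus implies a class of strength $2-O(\log p/\sqrt p)$, while a linear program needs size $\exp(\Omega(\sqrt p/\log p))$ to imply any class that strong.

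## 7 Random Tournaments

The inequalities of Section 6 are designed to be easy. For a random tournament, the trade-off is governed by $\sqrt{\log N}$ instead of $\log N$. We use the theorem of Spencer [Sp80] and de la Vega [Ve83]: for an absolute constant $C_1$, with probability $1-o(1)$, every acyclic subgraph of a uniformly random tournament has at most $(\frac12+C_1/\sqrt n)\binom n2$ arcs.

We also use the standard fact that $P_{AC}$ has size $2^{O(n)}$. Indeed, orderings correspond to paths from $\emptyset$ to $V$ in the lattice of subsets. The convex hull of their incidence vectors is therefore a projection of a flow polytope, and $P_{AC}$ is the down-closure of this convex hull.

**Theorem 14.** *Let $T$ be a uniformly random tournament on $V$, and let $y^T$ be its sign matrix.*

(a) *Let $Q$ be a fixed relaxation of $P_{AC}$ of size at most $N$, where $N\ge2$. With probability at least $1-2N^{-2}$, it contains $x(\gamma y^T)$ for all $0\le\gamma\le c/\sqrt{\log N}$. In that event,*
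$$\max_{x\in Q}\sum_{(i,j)\in T}x_{ij}\ge\Big(\frac12+\frac c{2\sqrt{\log N}}\Big)\binom n2.$$

(b) *For large $n$ and $n^3\le N\le2^n$, there is a relaxation of size at most $N$ for which this maximum is at most $(\frac12+C/\sqrt{\log N})\binom n2$ with probability $1-o(1)$.*

*Proof.* For (a), give each vertex $i$ two signs $z_i$ and $z_{i'}$, and define $\Phi(X)_{ij}=(X_{ij'}-X_{ji'})/4$. Then $\Phi(X^z)$ is the matrix of Lemma 2, where $V_0,V_1,V_2,V_3$ consist of the vertices with sign patterns $(+,+)$, $(-,+)$, $(-,-)$, $(+,-)$. Hence $K=\Phi^{-1}(Y(Q))$ is a relaxation of $\mathrm{CUT}_{2n}$ of size at most $N$.

Let $\eta$ be uniform, and define $T$ by $y^T_{ij}=\eta_{ij'}$ for $i<j$. Obtain $\tilde\eta$ from $\eta$ by keeping these coordinates and negating all others. Let $\rho=c_1/\sqrt{\log N}$. By Theorem 6, both $\rho\eta$ and $\rho\tilde\eta$ lie in $K$ with probability at least $1-2N^{-2}$. The image of their midpoint is $\rho y^T/4$. Since $0\in Y(Q)$, part (a) follows.

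For (b), let $k=\lfloor c\log N\rfloor$, and partition $V$ into $\lceil n/k\rceil$ parts of size at most $k$. For any two parts, possibly equal, require the restriction of $x$ to their union to lie in the acyclic subgraph polytope of that union. The size is $n^22^{O(k)}$, which is at most $N$ for small enough $c$.

Split the arcs of $T$ into $O(n^2/k^2)$ pieces according to the parts containing their ends. The maximum over the relaxation is at most the sum, over the pieces, of the size of a largest acyclic subgraph. For a random tournament on $2k$ vertices, the expected excess of this size over half the number of arcs is $O(k^{3/2})$. This follows from the theorem quoted above, because the Efron–Stein inequality bounds the variance by $O(k^2)$. By Jensen's inequality, deleting a fixed set of pairs cannot increase the expected excess, so the same bound holds for each piece. The sum therefore has mean $\frac12\binom n2+O(n^2/\sqrt k)$. Its variance is $O(n^2)$, again by Efron–Stein, and Chebyshev's inequality completes the proof. ∎

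**Corollary 15.** *A relaxation of $P_{AC}$ that satisfies all facet-defining inequalities of strength at least $2-6C_1/\sqrt n$ has size $2^{\Omega(n)}$.*

*Proof.* Let $Q$ be such a relaxation, and let $N$ be the larger of $n$ and its size. Put $\gamma=3C_1/\sqrt n$, and suppose that $n$ is large and $\gamma\le c/\sqrt{\log N}$. By Theorem 14(a) and the theorem of Spencer and de la Vega, there is a tournament $T$ for which $x^*=x(\gamma y^T)$ lies in $Q$ but not in $P_{AC}$.

The point $x^*$ lies in $P$, so it violates a facet-defining inequality $ax\le b$ that is not one of those describing $P$. Such an inequality has $a\ge0$ and $\min(a_{ij},a_{ji})=0$ for all pairs [Ju85]. Hence $b<ax^*\le\frac{1+\gamma}2\sum a_{ij}$, and by (1) its strength exceeds $2/(1+\gamma)\ge2-2\gamma$. It is then valid for $Q$, a contradiction. Thus $\log N=\Omega(n)$. ∎

Two questions remain open. We do not know whether the factor $(\log\log N)^2$ in (2) is necessary. We also do not know whether the class of a single facet of strength $2-O(1/\sqrt n)$ always requires size $2^{\Omega(n)}$, as these facets do collectively.
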